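# Tight Bounds for Fractionally Subadditive Maximization under an Incremental Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a single ordering of a ground set can approximate the maximum of a monotone, fractionally subadditive function for all knapsack capacities at once, when singleton values lie in $[1,M]$. Disser, Klimm, Lutz, and Weckbecker placed the best competitive ratio between $\max\{2.618,M\}$ and $\max\{3.293\sqrt M,2M\}$. We determine it exactly for every $M$ outside the interval $(1.015,1.292)$, and to within $5\%$ inside this interval. The ratio is $8/3$ for $M=1$, it is $3$ for $1.5\le M\le 2.16$, and it equals $M$ if and only if $M\ge4$. For $M\ge 3/2$, we obtain the same tight bounds for potential-based flows on parallel edges.

## 1 Introduction

A network or a production site is rarely financed in one go. Its components are bought as money becomes available, and whatever has been built so far is already in use. We ask how much value must be given up in order to follow one construction plan for all budgets.

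We use the model of Disser, Klimm, Lutz, and Weckbecker [3]. An instance consists of a finite set $E$, weights $w\colon E\to\mathbb R_{\ge0}$, and an objective $f\colon 2^E\to\mathbb R_{\ge0}$. The optimum for capacity $C$ is
$$f^*(C):=\max\{f(S)\mid S\subseteq E,\ w(S)\le C\}.$$
An *incremental solution* is an ordering $\pi$ of $E$, and $\pi(C)$ denotes its longest prefix of weight at most $C$. The solution is *$\rho$-competitive* if $f^*(C)\le\rho f(\pi(C))$ for all $C\ge0$.

**Assumption 1.** The objective $f$ is

- monotone;
- $M$-bounded, i.e., $f(\{e\})\in[1,M]$ for all $e\in E$;
- fractionally subadditive, i.e., $f(A)\le\sum_i\alpha_if(B_i)$ whenever $\alpha_i\ge0$ and $\sum_{i:e\in B_i}\alpha_i\ge1$ for all $e\in A$.

The fractionally subadditive functions are the pointwise maxima of nonnegative additive functions, also called XOS functions [7]. They include monotone submodular functions with $f(\emptyset)=0$, weighted rank functions of independence systems, and potential-based flows on parallel edges (see [3]).

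The first few decisions of a solution can be costly even when all weights are nearly equal.

**Example 2.** Take one element of weight $100$ and value $1$, two of weight $101$ and value $\sqrt M$, and two of weight $103$ and value $M$. Let $f(S)$ be the largest total value that $S$ collects within one of these three groups. Capacity $100$ forces the lightest element to come first. If the second element has weight $103$, the ratio at capacity $202$ is $2\sqrt M$. If it has weight $101$, the ratio at capacity $206$ is $2M/\sqrt M=2\sqrt M$.

### 1.1 Our results

Let $\rho^*(M)$ be the smallest $\rho$ such that every instance satisfying Assumption 1 has a $\rho$-competitive solution. This function is nondecreasing in $M$. With $\varphi$ the golden ratio, the main theorem of [3] states that
$$\max\{\varphi+1,M\}\le\rho^*(M)\le\max\{3.293\sqrt M,2M\}.$$
We are not aware of a later improvement in the literature. We lower the upper bound for every $M$ and raise the lower bound for every $M<4$.

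**Theorem 3.** Let $M_0:=(14/5)^3/17\approx1.2913$. Then
$$
\rho^*(M)=\begin{cases}
8/3 & \text{if } 1\le M\le 64/63,\\
(17M)^{1/3} & \text{if } M_0\le M\le 289/216,\\
\sqrt{6M} & \text{if } 289/216\le M\le 3/2,\\
3 & \text{if } 3/2\le M\le 54/25,\\
(25M/2)^{1/3} & \text{if } 54/25\le M\le 625/256,\\
2\sqrt M & \text{if } 625/256\le M\le 4,\\
M & \text{if } M\ge4.
\end{cases}
$$
For $64/63<M<M_0$, we have
$$\max\{8/3,(17M)^{1/3}\}\le\rho^*(M)\le\min\{\sqrt{7M},14/5\}.$$

The exact value on this last interval remains open, and our bounds there differ by a factor of at most $1.05$. For $M=1$, the theorem closes the gap $[\varphi+1,3.293]$ and shows that neither endpoint is the answer.

**Corollary 4.** For monotone, $1$-bounded, fractionally subadditive objectives, the best possible competitive ratio is exactly $8/3$.

Our algorithm appends sets of geometrically increasing value. Once single elements are small compared to the value collected, it suffices to append sets of maximum density. To reach this point, the algorithm runs at most three initial phases, in which it chooses between a cheapest and a densest set. As in [3], we place no restriction on running time.

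Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 transfers them to flows.

### 1.2 Related Work

The closest work is [3]. The following table compares its bounds with ours.

| $M$ | lower bound [3] | upper bound [3] | exact value |
|---|---|---|---|
| $1$ | $2.618$ | $3.293$ | $8/3$ |
| $2$ | $2.618$ | $4.66$ | $3$ |
| $3$ | $3$ | $6$ | $2\sqrt3$ |
| $\ge4$ | $M$ | $2M$ | $M$ |

We borrow four ideas from [3]: ordering a set by dual values per weight, offsetting the lightest element against one postponed element, using nearly equal weights in lower bounds, and realizing such instances by widely separated resistances.

For unit weights and accountable objectives, Bernstein et al. [1] introduced scaling and obtained the ratio $\varphi+1$. Disser et al. [5] proved a lower bound of $2.246$ in that setting. Our lower bound objectives are variants of the separable objectives in these papers. Choosing phases by density appears in the work of Disser and Weckbecker [6] on subadditive objectives and of Bienkowski et al. [2] on submodular objectives, with ratios $2+\sqrt2$ and $1.373$, respectively. Both concern cardinality constraints.

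For knapsacks of unknown capacity, Megow and Mestre [9] gave instance-sensitive guarantees for additive objectives. Disser et al. [4] and Kawase et al. [8] allow elements that do not fit to be discarded, so their guarantees do not apply here.

## 2 Upper bound

From now on we divide $f$ by $M$, so that **singleton values lie in $[1/M,1]$**. An ordering with prefixes $\emptyset=P_0\subset P_1\subset\cdots$ is $\rho$-competitive if and only if
$$w(P_{j+1})\le w(S)\quad\text{whenever } f(S)>\rho f(P_j).\tag{1}$$
This condition is closed in $w$, and there are finitely many orderings. We may therefore assume that all weights are positive.

For $y\ge0$, and with $\min\emptyset=\infty$, let
$$c(y):=\min\{w(S)\mid f(S)>y\},\qquad \lambda(y):=\min\{w(S)/f(S)\mid f(S)>y\}.$$
We call the minimizers *cheapest* and *densest* sets above $y$. Both functions are nondecreasing, and $c(y)\ge y\lambda(y)$. Let $a:=c(0)$ be the smallest weight of an element. Since $f(S)\le|S|$, we have $a\le\lambda(y)$.

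By LP duality (see [7] and [3, Section 2]), every set $S$ has a vector $\gamma\in\mathbb R^S_{\ge0}$ with $\gamma(S)=f(S)$ and $\gamma(B)\le f(B)$ for all $B\subseteq S$. We call $\gamma(B):=\sum_{e\in B}\gamma_e$ the *share* of $B$. Each element has share at most $1$. The *density order* sorts elements by nonincreasing $\gamma_e/w(e)$. Each of its prefixes $P$ satisfies
$$w(P)\le\gamma(P)\,w(S)/\gamma(S),\tag{2}$$
and suffixes satisfy the reverse inequality.

We construct sequences in which an element may be repeated and is then paid for again. The *completion time* of an entry is the total weight up to and including it. An entry is *on time* if its completion time is at most $c(\rho f(P))$, where $P$ is the set of earlier entries. A pair $(z,v)$ is *reachable* if some sequence with all entries on time has weight at most $z$ and value at least $v$.

If a reachable pair has $\rho v\ge f(E)$, we are done: by (1), deleting repetitions and appending the missing elements gives a $\rho$-competitive solution.

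The algorithm uses the following parameters.

| regime | $\rho$ | $p$ | $x_2$ | $k_1$ | $k_2$ | $k_3$ |
|---|---|---|---|---|---|---|
| I | $[3,4]$ | $2$ | $\max\{4,25/(2\rho)\}$ | $2$ | $5$ | $13$ |
| II | $[14/5,3)$ | $3$ | $\max\{6,17/\rho\}$ | $3$ | $7$ | $18$ |
| III | $[8/3,14/5)$ | $3$ | $7$ | $3$ | – | – |

Set $x_i:=\rho^{i-2}x_2$ and $c_i:=c(x_i)$, and assume $M\le1/x_0$. In every regime, $\rho\ge2+2/p$, $x_2\ge2p$, and $x_i\ge k_i-1$. Moreover,
$$
\begin{aligned}
&\text{in regime I:} && 1\le x_1\le 3/2, && 4\le x_2\le 25/6, && x_3\ge25/2;\\
&\text{in regime II:} && 2< x_1\le 9/4, && 6\le x_2\le 85/14, && x_3\ge17.
\end{aligned}
$$

The algorithm starts with a lightest element, which makes $(a,x_0)$ reachable. It then runs a phase for each $i$ for which $k_i$ is defined:

- If $c_i\le k_i\lambda(x_i)$, it appends a cheapest set above $x_i$ and continues.
- Otherwise, it appends a densest set above $x_i$ and skips the remaining phases.

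Regime III has a special second phase, described in Lemma 12. In the *final stage*, the algorithm repeatedly appends a densest set above $\rho v$, where $(z,v)$ is the current pair. Throughout, it stops as soon as $\rho v\ge f(E)$. The order within each set is specified in the proofs.

**Remark 5.** The algorithm needs oracles for cheapest sets, densest sets, and shares. We do not claim that these can be implemented efficiently.

We first analyze the final stage.

**Lemma 6.** Let $\rho\ge\varphi+1$, let $(z,v)$ be reachable with $v>0$, and let $y\le\rho v$ with $y<f(E)$. If $z\le\lambda(y)\bigl((\rho-1)v-1\bigr)$, then a $\rho$-competitive solution exists.

*Proof.* We may assume $\rho v<f(E)$. Let $\lambda:=\lambda(\rho v)\ge\lambda(y)$, and append a densest set $X$ above $\rho v$ in density order. By (2), an element preceded by share $u$ in $X$ is completed by time
$$z+\lambda(u+1)\le\lambda\bigl((\rho-1)v+u\bigr)\le\lambda\rho\max\{u,v\}\le c(\rho\max\{u,v\}),$$
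so it is on time. With $V:=f(X)>\rho v$, the pair $(z+\lambda V,V)$ is reachable. Since $\rho\ge\varphi+1$, we have $(\rho-1)/\rho\le\rho-2$, and hence $z+\lambda V\le\lambda((\rho-1)V-1)$. The hypothesis thus holds again, with $y=\rho v$. The value grows by a factor of more than $\rho$ in each round, so the process ends. ∎

In particular, suppose that $\lambda(y)=1$ and that a densest set $X$ above $y$ is appended on time after weight $z$. Then we are done, provided that
$$z\le(\rho-2)f(X)-1.\tag{3}$$

The next three statements account for the indivisibility of elements.

**Lemma 7.** We have $c(y+1)\ge a+c(y)$. If $n\ge2$ is an integer and $y\ge n-1$, then $c(y)\ge a+c((1-1/n)y)$.

*Proof.* Remove an element of smallest share from a cheapest set. This saves weight at least $a$ and loses share at most $1$. A set of value above $n-1$ has at least $n$ elements, so it loses at most a $1/n$ fraction of its share. ∎

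**Lemma 8.** Let $x\ge1$, and let $S$ have $n$ elements and value $V>x+1$. Let $q$ be the smallest cardinality of a subset with share above $x$. Then $q>x$ and $n\ge(q-1)V/x$. Moreover, there are $B\subset S$ and $e\in S\setminus B$ with
$$x<\gamma(B)\le\min\{q,\ qx/(q-1)\}$$
such that one of the following holds:

- (W1) $\gamma(B)+\gamma_e\le x+1$;
- (W2) $\gamma(B)\le qV/n$ and $\gamma(B)+\gamma_e\le(q+1)V/n$.

*Proof.* Shares are at most $1$, so $x<q<n$. The $q-1$ largest shares sum to at most $x$. This gives the bound on $n$ and the upper bound on the share of any $q$ elements.

Sort $S=\{e_1,\dots,e_n\}$ by nondecreasing share, and choose the smallest $j$ such that $B:=\{e_j,\dots,e_{j+q-1}\}$ has share above $x$. If $j>1$, then $e:=e_{j-1}$ gives (W1), by minimality of $j$. If $j=1$, then $e:=e_{q+1}$ gives (W2). ∎

Define $\sigma:=3x_2/2\in[6,25/4]$ in regime I and $\sigma:=x_2+3\in[9,127/14]$ in regime II.

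**Corollary 9.** In regimes I and II, the set $B$ of Lemma 8 for $x=x_1$ has share at most $\sigma-x_2$. Consequently, $c(\sigma)\ge c_1+c_2$.

*Proof.* We have $q\ge p$. Distinguishing $q=p$ and $q>p$ gives
$$\gamma(B)\le\max\{p,(p+1)x_1/p\}\le\sigma-x_2.$$
Thus every set of value above $\sigma$ splits into a part of value above $x_1$ and a part of value above $x_2$. ∎

Now consider phase $i$. It starts from the reachable pair $(z,x_{i-1})$ with $z=a+c_1+\dots+c_{i-1}$. Rescale the weights so that $\lambda(x_i)=1$, and write $k:=k_i$ and $K:=k_1+\dots+k_{i-1}$. All earlier phases chose cheapest sets and $\lambda$ is nondecreasing, so
$$a\le1\quad\text{and}\quad z-a\le K.$$
An element preceded by share $u$ within the current set is on time if it is completed by $c(\max\{x_i,\rho u\})$. In particular, it suffices that it is completed by
$$\max\{c_i,\rho u\}.\tag{4}$$

**Lemma 10.** If $c_i>k$, then a densest set $X$ above $x_i$ can be appended on time, and (3) holds.

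*Proof.* We have $f(X)=w(X)\ge c_i>k$. The parameters satisfy $K+2\le(\rho-2)k$ in every phase, which gives (3).

**Case 1: $i\le2$.** Let $h:=k-K-1$, so that $h=p-1$ for $i=1$ and $h=p$ for $i=2$. In both cases $\rho h\ge k+1$, or equivalently $(\rho-1)h\ge K+2$.

Let $A$ be the longest prefix of the density order of $X$ with $\gamma(A)\le h+1$. Then $\gamma(A)>h$ and $|A|\ge h+1$. Move an element $e$ of smallest share in $A$ to the end of $A$, and put $u:=\gamma(A)-\gamma_e$. We obtain
$$w(A)\le\gamma(A)\le(h+1)u/h\quad\text{and}\quad a\le w(A)/|A|\le u/h.$$
The elements before $e$ are completed by $z+w(A)-a\le K+h+1=k$. An element after $e$ is preceded by some share $u'>h$ and is completed by $K+2+u'\le\rho u'$. It remains to bound the completion time $z+w(A)$ of $e$.

- If $i=1$, it is at most $(h+2)u/h\le\rho u$.
- If $i=2$ and $u>x_1$, then $c_1\le w(A\setminus\{e\})$ and so $z\le w(A)$. The completion time is at most $2(p+1)u/p\le\rho u$.
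- If $i=2$ and $u\le x_1$, it is at most $p+(p+2)x_1/p\le2p+1=k$.

By (4), all elements are on time.

**Case 2: $i=3$.** Here $K=3p+1$ and $k=5p+3$. We use the density order, in which an element preceded by share $u$ is completed by $z+u+1$. If $u\le2p$, this is at most $k$. Otherwise at least $2p+1$ elements precede it, so $a\le u/(2p+1)$ by (2).

If $2p<u\le x_2$, then $x_2\le(2p+1)^2/(2p+2)$ gives
$$z+u+1\le3p+2+\tfrac{2p+2}{2p+1}\,x_2\le k.$$
If $u>x_2$, then $c_2\le u$ by (2), and so
$$z+u+1\le p+1+\bigl(2+\tfrac1{2p+1}\bigr)u.$$
In regime I, this is $3+11u/5\le3u$, since $u>4$. In regime II, it is $4+15u/7$, which is at most $18$ for $u\le13/2$ and at most $14u/5$ for $u\ge13/2$. ∎

For a cheapest set, the idea is to postpone a part that weighs at least $z$. The rest is then completed by time $c_i$.

**Lemma 11.** If $c_i\le k$, then a cheapest set $T$ above $x_i$ can be appended on time.

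*Proof.* Let $V:=f(T)>x_i$ and $n:=|T|\ge k$.

For $i=1$, put an element of smallest share last. The others are completed by $c_1$. Their share $u$ satisfies $\rho u\ge(p-1)x_2/p\ge p$. Lemma 7 gives
$$c(\rho u)\ge a+c\bigl(\tfrac{p-1}{p+1}x_2\bigr)\ge a+c_1,$$
so the last element is on time too.

For $i\ge2$, apply Lemma 8 to $T$, with $x=x_1$ if $i=2$ and $x=\sigma$ if $i=3$. By the definition of $c_1$ and Corollary 9, we have $w(B)\ge z-a$. Let
$$U:=T\setminus(B\cup\{e\}),\qquad u:=\gamma(U),\qquad b:=\gamma(B).$$
We append $U$ first. It is completed by $c_i$ and is therefore on time.

**Case 1: $i=2$ in regime I.** We continue with $e$ and then $B$. Under (W1), we have $\rho u\ge(\rho-1)x_2-\rho\ge3\rho-4\ge5$. Under (W2), the bounds $n\ge5$ and $n>3(q-1)$ give $(q+1)/n\le3/5$, so $\rho u\ge2x_3/5\ge5$. Hence $e$ is on time, because Lemma 7 bounds its completion time by
$$a+c_2\le a+c(25/6)\le c(5).$$

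All elements of $B$ but the last are completed by $c_1+c_2\le c(\sigma)$. By Corollary 9, they are preceded by share at least $V-b\ge x_2/2\ge\sigma/\rho$. The last element is completed by $a+c_1+c_2\le c(\sigma+1)$, and it is preceded by share at least $3\ge(\sigma+1)/\rho$. This settles Case 1.

In the remaining cases we will have $b\ge2$ and $\rho b\ge K+1$. We sort $B$ in density order and claim that either of the following conditions suffices:
$$\rho u\ge k+K/b;\tag{5}$$
$$\rho u\ge x_i+1\quad\text{and}\quad\rho(V-b)\ge k+1+K/b.\tag{6}$$

To see this, consider an element preceded by share $y$ within $B$. By the suffix version of (2), the later elements of $B$ weigh at least $(z-a)(b-y-1)/b$.

- Under (5), use the order $U,B,e$. The element in question is completed by $k+K(y+1)/b\le\rho(u+y)$, and $e$ is completed by $k+K+1\le\rho(u+b)$.
- Under (6), use the order $U,e,B$. Then $e$ is completed by $a+c_i\le c(x_i+1)$, and the element in question by $k+1+K(y+1)/b\le\rho(V-b+y)$.

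This proves the claim. Since $K\le10$, the function $\rho b+K/b$ is increasing for $b\ge2$. When checking (6), we may thus replace $b$ by an upper bound.

**Case 2: $i=2$ in regime II.** Here $k=7$, $K=3$, $b>2$, and $q\ge3$. Under (W1),
$$\rho u\ge x_3-x_2-\rho\ge65/8\ge x_2+1.$$
Indeed, $x_3-x_2-\rho$ equals $17-17/\rho-\rho$ for $\rho\le17/6$ and $5\rho-6$ afterwards. It is increasing, and it exceeds $8.128$ at $\rho=14/5$.

Under (W2), the bounds $n\ge7$ and $n>2.8(q-1)$ give $n\ge7,9,12$ for $q=3,4,5$. For all $q$, they give $q/n\le4/9$ and $(q+1)/n\le4/7$. Hence $b\le4V/9$ and $\rho u\ge6V/5\ge x_2+1$.

If $b\le4V/9$, then (6) holds, because $5\rho V/9\ge85/9>8+9/8$ and $4V/9\ge8/3$. Otherwise (W1) holds and $b>8/3$, so $\rho u\ge65/8\ge7+3/b$. This is (5).

**Case 3: $i=3$ in regime I.** Here $k=13$, $K=7$, $b>6$, and $q\ge7$. Under (W1), we have $u\ge25/2-25/4-1=21/4$. Under (W2), $V>2\sigma$ gives $n\ge2q-1$, so $(q+1)/n\le8/13$ and $u\ge5V/13>4.8$. In both cases $\rho u>14.4>13+7/6$, and (5) holds.

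**Case 4: $i=3$ in regime II.** Here $k=18$, $K=10$, and $b>9$. Under (W1), we have $u\ge17-127/14-1=97/14$. Thus $\rho u\ge19.4>18+10/9$, and (5) holds.

Under (W2), we use $q\le1+n\sigma/V<1+0.534\,n$. For $n=18,\dots,23$, this gives $q\le10,11,11,12,12,13$, respectively. Checking these values, and using the inequality directly for $n\ge24$, we obtain
$$b\le0.576\,V\quad\text{and}\quad u\ge8V/21,\tag{7}$$
unless $(q,n)=(11,19)$.

In this exceptional case, the ten largest shares sum to at most $\sigma$, and every other share is at most $\sigma/10$. The seven smallest shares therefore sum to at least $17-6\sigma/5>6.11>x_2$. The next three sum to more than $3x_2/7\ge x_1$. We redefine $B$ to consist of these ten elements, let $e$ be the eleventh, and update $U$. Then $w(B)\ge c_1+c_2$, $b>6$, and (7) holds.

Finally, (7) implies (6), since $\rho u\ge16V/15\ge x_3+1$ and
$$0.424\,\rho V>20.1>19+10/(0.576\,V).\qquad\blacksquare$$

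In regime III, the second phase looks ahead and may undo the first.

**Lemma 12.** In regime III, if phase 1 chooses a cheapest set, then a $\rho$-competitive solution exists.

*Proof.* Both $(a,x_0)$ and $(z,x_1)$ are reachable, where $z=a+c_1$ and $c_1\le3\lambda(x_1)$. We may assume $f(E)>7$. Rescale the weights so that $\lambda(7)=1$, which gives $a\le1$ and $c_1\le3$.

Let $X$ be a densest set above $7$. It has value and weight $V>7$ and at least eight elements. Let $W_j$ and $u_j$ be the weight and share of its first $j$ elements in density order. By (2), $ja\le W_j\le u_j\le j$.

We first try to append $X$ in density order directly after the lightest element. If all elements are on time, we are done by (3), since $a\le2V/3-1$. Otherwise, let element $\ell+1$ be late, and put $y:=\max\{9/8,u_\ell\}$. From $\lambda(x_1)\ge c_1/3$ and $x_1<3$ we get $c(\rho\max\{x_0,u_\ell\})\ge8c_1y/9$. Hence
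$$c_1\le 8c_1y/9<a+W_{\ell+1}\le a+y+1.\tag{8}$$

We now append $X$ to $(z,x_1)$ instead. It suffices to show that $z\le2V/3-1$, and that an element preceded by share $u$ is completed by $\max\{7,8u/3\}$.

**Case 1: $\ell\ge2$.** Then $y\ge\max\{9/8,2a\}$. Together with $a\le1$, inequality (8) gives
$$z<\frac{27}{16}+a+\min\Bigl\{1,\frac9{16a}\Bigr\}\le\frac{13}4\le\frac{2V}3-1.$$
In density order, the completion time is at most $17/4+u\le\max\{7,8u/3\}$.

**Case 2: $\ell\le1$.** Then (8) gives $z<2a+W_2\le W_4$. As $6a+W_2\le V$ and $W_2\le2$, we have
$$z\le(V+4)/3\le2V/3-1.$$
Use the density order, but move an element of smallest share among the first four to the fourth position. The first three elements are completed by $c_1+W_4\le7$. The fourth is preceded by share $u\ge3u_4/4$ and is completed by $2W_4\le8u/3$. Every later element is preceded by share $u\ge W_4\ge z$ and is completed by $2u+1\le\max\{7,8u/3\}$. ∎

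**Theorem 13.** The upper bounds of Theorem 3 hold.

*Proof.* Let $\rho\in[8/3,4]$ and $M\le1/x_0$. If some phase chooses a densest set, we are done by Lemmas 10 and 11. Otherwise, Lemmas 11 and 12 settle regime III. In regimes I and II, Lemma 11 shows that $(21\lambda(x_3),x_3)$ and $(29\lambda(x_3),x_3)$ are reachable, respectively. Lemma 6 applies, because $(\rho-1)x_3-1$ is at least $24$ in regime I and at least $29.6$ in regime II.

In regimes I, II, and III, the condition $M\le1/x_0$ reads
$$M\le\min\{\rho^2/4,\,2\rho^3/25\},\qquad M\le\min\{\rho^2/6,\,\rho^3/17\},\qquad M\le\rho^2/7.$$
This gives all claimed bounds for $M\le4$.

For $M>4$, let $f'(S):=\max\{f(S),1/4\}$ for $S\ne\emptyset$, and $f'(\emptyset):=0$. This function is XOS with singleton values in $[1/4,1]$, so it has a $4$-competitive solution. Since $f\le f'\le(M/4)f$, that solution is $M$-competitive for $f$. ∎

## 3 Lower bound

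Fix a target ratio $\rho$ and any $\rho'<\rho$. In this section, let $x_i:=\rho^i/M$.

Our instances consist of disjoint groups $G_0,\dots,G_r$. Group $G_g$ has a *type* $(n_g,d_g)$, meaning that it has $n_g\le22$ elements of value $d_g\le1$. We set $f(\emptyset):=0$ and
$$f(S):=\max\Bigl\{x_0,\ \max_g d_g|S\cap G_g|\Bigr\}\quad\text{for }S\ne\emptyset.$$
This function is XOS, with singleton values in $[1/M,1]$. Each element of $G_g$ has weight $1+23^{\,g-r-1}$. The first group always has type $(1,x_0)$ and the last has type $(22,1)$, so we only list the groups in between.

Suppose that $\pi$ is $\rho'$-competitive, and let $F_t$ be the value of its first $t$ elements. We derive a contradiction for each instance below.

**Proposition 14.** The solution $\pi$ starts with $G_0$, and the following hold.

- (L1) $\rho F_t>t$ for $1\le t\le22$.
- (L2) If $t=n_g$ and $\rho'F_{t-1}<td_g$, then the first $t$ elements lie in $G_0\cup\dots\cup G_g$.

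*Proof.* Capacity $w(G_0)$ forces the first element. Any $t$ elements of $G_r$ have value $t$ and weigh less than $t+1$, which gives (L1). If one of the first $n_g$ elements lies in a group after $G_g$, then these elements weigh more than $w(G_g)$. At capacity $w(G_g)$, the solution then has value at most $F_{n_g-1}$, which gives (L2). ∎

A group $G_g$ *leads* at time $t$ if $F_t$ equals $d_g$ times the number of its elements among the first $t$. It is *exhausted* at time $t$ if $n_gd_g\le F_t$. The next lemma limits when the lead can change.

**Lemma 15.** Let a group $G$ of type $(n,d)$ with $\rho nd\le22$ lead at time $t_0\le22$. Suppose that the first $t_0$ elements include $z$ elements from other groups that are exhausted at time $t_0$. Then there are integers $t,\ell,j$ with
$$t_0\le t<\rho nd,\qquad \ell>\frac t{\rho d},\qquad j>\frac{t+1}\rho,\qquad z+\ell+j\le t+1.$$
Here $G$ leads at time $t$ with $\ell$ elements, and another group, not exhausted at time $t$, leads at time $t+1$ with $j$ elements.

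*Proof.* By (L1), $G$ can lead at a time $t\le22$ only if $t<\rho nd$. Let $t+1$ be the first time after $t_0$ at which it does not lead. Then $F_{t+1}>F_t$, so the new leader was not exhausted. The bounds on $\ell$ and $j$ follow from (L1), and the three sets of elements counted are disjoint. ∎

A *$k$-chain from $d$* is a sequence of groups of size $k$ whose element values increase from $d$ to $1$, with consecutive ratios below $\rho/\rho'$. Thus, for every group $G_g$ after the first group of the chain,
$$\rho'd_g<\rho\, d_{g'}\quad\text{for some chain group } G_{g'} \text{ with } g'<g.\tag{9}$$

**Lemma 16.** Let $\rho\le3$, and let $G_0$ be followed by a $3$-chain from $x_1/3$. Then the second and third elements of $\pi$ lie in $G_1$.

*Proof.* Note that $\rho'x_0<3d_1$. If the second element lies in $G_g$ with $g>1$, then (9) gives $\rho'F_2<3d_{g'}$, contradicting (L2). So it lies in $G_1$ and $F_2=x_0$. Now apply (L2) to $G_1$. ∎

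**Theorem 17.** We have $\rho^*(M)\ge\rho$ in each of the following cases:

- (a) $\rho=M$ or $\rho=2\sqrt M$;
- (b) $\rho=(25M/2)^{1/3}\in[3,25/8]$;
- (c) $\rho=\sqrt{6M}\in[17/6,3]$;
- (d) $\rho=(17M)^{1/3}\in[8/3,17/6]$.

*Proof.* **(a)** The bound $M$ is from [3]. It also follows from (L1) with $t=1$ and no intermediate groups. For $\rho=2\sqrt M$, use one group of type $(2,x_1/2)$, as in Example 2. By (L2), $F_2=x_1/2=2/\rho$, contradicting (L1).

**(b)** Here $x_3=25/2$ and $x_1>1$. Use groups $G_1,G_2,G_3$ of types $(2,x_1/2)$, $(3,x_2/6)$, and $(5,x_2/5)$. By (L2), the second element lies in $G_1$, so $\rho F_2=x_2/2$. By (L2) again, the third lies in $G_1\cup G_2$. It cannot lie in $G_2$, as then $\rho F_3=25/12<3$. Hence $F_3=F_4=x_1$. Now (L2) puts the fourth and fifth elements into $G_2\cup G_3$. This gives $F_5\le2x_2/5=5/\rho$, contradicting (L1).

**(c)** Here $x_1=6/\rho\ge2$. Use a $3$-chain from $x_1/3$. By Lemma 16 and $F_4>4/\rho=2x_1/3>1$, the first four elements form $G_0\cup G_1$. Then $F_6=x_1=6/\rho$, contradicting (L1).

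**(d)** Here $x_3=17$, $6\le x_2<7$, and $x_1>2$. Use a $3$-chain from $x_1/3$, followed by a group $H$ of type $(5,2x_2/15)$ and a group $H'$ of type $(7,x_2/7)$. Lemma 16 applies. Moreover,
$$\text{the first six elements do not all lie in $G_0$ and the chain,}\tag{10}$$
since otherwise $F_9\le3<9/\rho$.

We claim that the first five elements include $G_0\cup G_1$. Suppose that the fourth is not in $G_1$. Then $F_4=2x_1/3$, and (L2) puts the fourth and fifth elements into the chain or $H$. By (L1),
$$F_5>5/\rho>\max\{1,\ 2x_1/3,\ 4x_2/15\}.$$
So either the fifth element completes $G_1$, or the fourth and fifth lie in the same chain group. In the latter case, $F_6>2$ forces the sixth element into the chain, contradicting (10). This proves the claim.

It follows that $F_6=x_1$. By (L2) for $H'$, none of the first seven elements lies in $G_r$. Since $F_7>7/\rho>x_1>2$, the three of them outside $G_0\cup G_1$ belong to one group, which leads at time $7$. By (10), this group is $H$ or $H'$.

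Lemma 15 with $z=4$ gives $t\le16$, $17\ell\ge7t+1$, $17j\ge6t+7$, and $4+\ell+j\le t+1$. These inequalities imply $4t\ge59$. For $t=15$ we get $\ell\ge7$ and $j\ge6$, and for $t=16$ we get $\ell,j\ge7$. Both contradict $4+\ell+j\le t+1$. ∎

We now turn to unit singleton values.

**Theorem 18.** We have $\rho^*(1)\ge8/3$.

*Proof.* Let $\rho=8/3$ and $M=1$. Use the following groups, in this order:

- $G_1$ of type $(3,8/9)$;
- $G_2$ of type $(5,20/21)$;
- an $8$-chain from $8/9$, whose first group is $G_3$;
- a group $H$ of type $(14,20/21)$.

Since $F_2=1$, (L2) puts the second and third elements into $G_1$.

Suppose that the fourth element also lies in $G_1$. As $F_8>3$, the next four lie in a single group $G_g$, and $F_7=3d_g$. If $g>3$, then (9) gives $\rho'F_7<8d_{g'}$, contradicting (L2). Hence $g\in\{2,3\}$.

Suppose instead that the fourth element is not in $G_1$. Then $\rho F_4=128/27<100/21$, so (L2) puts the fourth and fifth elements into $G_1\cup G_2$. Now $F_8>3$ can only be attained by $G_2$. This leaves two cases.

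**Case 1: $G_3$ leads at time $8$, and the first four elements form $G_0\cup G_1$.** Lemma 15 with $z=4$ gives $t\le18$, $64\ell\ge27t+1$, $8j\ge3t+4$, and $4+\ell+j\le t+1$. These inequalities imply $13t\ge225$, so $t=18$. But then $\ell,j\ge8$ and $4+\ell+j\ge20$, a contradiction.

**Case 2: $G_2$ leads at time $8$.** Lemma 15 with $z=3$ gives $8\le t\le12$, $\ell>63t/160$, and $j>3(t+1)/8$. For $t=8,\dots,12$, the sum $3+\ell+j$ is at least $11,11,12,13,13$, respectively. Hence $t=12$ and $\ell=j=5$.

By (L1), the new leader has element value above $39/40$, so it is not $H$. Since $\rho F_{13}\le40/3=f(H)$, (L2) shows that it is not $G_r$ either. It is therefore a chain group.

We apply Lemma 15 to this group, with $t_0=13$ and $z=8$. It gives a time $t<64/3$ with $t+1>8+3(2t+1)/8$. The latter inequality means $t>29.5$, a contradiction. ∎

Theorem 3 follows from Theorems 13, 17, and 18 and the monotonicity of $\rho^*$.

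## 4 Application to flows

Consider parallel edges from $s$ to $t$, with construction costs $w(e)$, capacities $\kappa(e)\in[1,M]$, and resistances $\beta(e)>0$. Fix a continuous, strictly increasing, unbounded function $\psi\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\psi(0)=0$.

A potential difference $\Delta\ge0$ induces the flow $\psi^{-1}(\Delta/\beta(e))$ on an active edge $e$. The value of an edge set is the largest total flow obtainable by choosing $\Delta$ and activating some of its edges, without exceeding any capacity. This objective satisfies Assumption 1 [3, Section 4].

**Corollary 19.** Incremental potential-based flows on parallel edges admit $\rho^*(M)$-competitive solutions. For every $M\ge3/2$, this is best possible. For unit capacities, the best ratio lies in $[\varphi+1,8/3]$.

*Proof.* The upper bounds follow from Theorem 3. The lower bound $\varphi+1$ for unit capacities is proved in [3, Section 3].

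For $M\ge3/2$, it suffices to realize the instances of Theorem 17(a) and (b), and that of (c) for $M=3/2$. In all of them $d_g\ge1/M$, so $f(S)=\max_g d_g|S\cap G_g|$.

For $\eta\in(0,1)$, give the edges of $G_g$ capacity $Md_g$ and resistance $\eta^g/\psi(Md_g)$. An optimal potential difference saturates some active edge, so it equals $\eta^g$ for some $g$. The edges of $G_g$ then carry $Md_g$, and edges of later groups must be inactive. The flow on edges of earlier groups tends to $0$ as $\eta\to0$. Hence the flow objective converges to $Mf$.

If all these flow instances had $\rho'$-competitive solutions, one ordering would work along a sequence $\eta\to0$. That ordering would be $\rho'$-competitive for $f$, contradicting the proof of Theorem 17. ∎
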